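# SPECTRA OF 𝒩-GAUSSIAN LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Let $X$ be centred, with finite positive variance. Its spectrum $S$ is the set of $\mu\ge1$ such that $X_1+\dots+X_{N_\mu}\overset{d}{=}\sqrt\mu\,X$ for some positive integer random variable $N_\mu$, independent of the i.i.d. copies $X_k$ of $X$. When $S\ne\{1\}$, there is an index $\beta\in[0,1]$ such that the least value of each $N_\mu$ is $\mu^\beta$. We determine all pairs $(\beta,S)$ with $S\ne\{1\}$. For $\beta=0$, every closed multiplicative semigroup in $[1,\infty)$ containing 1 occurs, and the variables $N_\mu-1$, $\mu>1$, can be taken in all the classes $\mathcal C_\gamma$, $-1<\gamma\le 1$, of Pestana and Velosa. For $0<\beta<1$, the set $\{\mu^\beta:\mu\in S\}$ can be any multiplicative semigroup of positive integers containing 1. For $\beta=1$, $X$ is normal. For each real $d\ge2$ we give an elementary example with spectrum $\{1,2^d,3^d,\dots\}$.

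**Key-Words:**

- *randomly stopped sums; 𝒩-Gaussian laws; commuting probability generating functions; geometric stopped sums; branching processes.*

**AMS Subject Classification:**

- 60E07, 60E10, 60G50, 60J80.

## 1. INTRODUCTION

Let $X,X_1,X_2,\dots$ be i.i.d., with mean zero and finite positive variance, and consider the equation

$$X_1+\dots+X_{N_\mu}\overset{d}{=}\sqrt\mu\;X,\tag{1.1}$$

where the subordinator $N_\mu$ takes values in $\mathbb N=\{1,2,\dots\}$ and is independent of the summands. Comparing variances gives $\mathbb E(N_\mu)=\mu$. We call the set $S$ of those $\mu$ for which (1.1) has a solution the *spectrum* of $X$. If $S\neq\{1\}$, then $X$ is *𝒩-Gaussian*, and $\mathcal N=\{N_\mu:\mu\in S\}$ is its largest summation scheme. The standard examples are

- the normal law, with degenerate $N_\mu$ and $S=\mathbb N$;
- the Laplace law, with geometric $N_\mu$ and $S=[1,\infty)$, and more generally the laws attached to continuous time branching processes;
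- laws attached to a single Galton–Watson process, with $S=\{1,\mu,\mu^2,\dots\}$;
- the hyperbolic secant law, with $S=\{1,4,9,\dots\}$, where $N_{n^2}$ has probability generating function (p.g.f.) $1/T_n(1/s)$ and $T_n$ is the Chebyshev polynomial (Klebanov, Kakosyan, Rachev and Temnov, 2012).

The general theory is due to Bunge (1996), Gnedenko and Korolev (1996) and Klebanov and Rachev (1996). The p.g.f.'s of the $N_\mu$ commute under composition, and $S$ is a closed multiplicative semigroup. Commuting p.g.f.'s are hard to find, and the four kinds of spectra above are the nontrivial ones listed in the recent account of Sarantsev (2026, §3.4). Valero and Ginebra (2026) analyse commuting families whose parameter set has interior points, and leave the description of the other families open.

Pestana and Velosa (2004) approached the subject through classes $\mathcal C_\gamma$, $-1<\gamma\le1$, of infinitely divisible counting variables. Here $\mathcal C_0$ consists of the geometric stopped sums and $\mathcal C_1$ of the Poisson stopped sums; for $\gamma\ge0$ the classes go back to van Harn and Steutel (1977). Pestana and Velosa explain that they had hoped to find new 𝒩-Gaussian laws in connection with these classes, but did not succeed.

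We determine all possible spectra. We also take into account the *index* $\beta$, defined by the fact that the least value of $N_\mu$ is $\mu^\beta$ for all $\mu\in S$. The Laplace, hyperbolic secant and normal laws have indices $0$, $1/2$ and $1$. We show that, for every $\beta<1$, the only restrictions are the obvious ones: $S$ is a closed semigroup and the numbers $\mu^\beta$ are integers.

Section 2 states this classification and proves necessity. In section 3 we construct, for every $d>1$, a scheme with $\mathbb E(N_{n^d})=n^d$ and $\min N_{n^d}=n$ for all $n\in\mathbb N$. For $d\ge2$ the 𝒩-Gaussian characteristic function is

$$1-\big(1-e^{-|t|^{2/d}}\big)^d .$$

In section 4 we perturb these schemes so that exactly a prescribed semigroup of integers $n$ survives. Section 5 treats index zero, with shifted subordinators that lie in every $\mathcal C_\gamma$.

## 2. BASIC RESULTS

We write $[s^m]F$ for a Taylor coefficient at the origin, and $F\succeq0$ when $F$ is absolutely monotone, i.e. when all these coefficients are nonnegative. The letters $c,C$ denote positive constants that may change from line to line. Multiplicative semigroups always contain 1. We use the following facts.

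1. Absolute monotonicity is preserved by sums, products and compositions. If $F\succeq0$ and $F(0)=0$, then $e^F$, $(1-F)^{-1}$, $(1-F)^{-1/2}$ and $1-(1-F)^{1/2}$ are $\succeq0$.

2. (Pringsheim.) If $F$ is real analytic on $[0,1)$ and $F\succeq0$, its Taylor series converges to $F$ on $[0,1)$.

3. (Lorden, 1970.) For a random walk with positive steps distributed as $N$, the mean overshoot of any level $x\ge0$ is at most $\mathbb E(N^2)/\mathbb E(N)$.

4. (Mukherjea, Rao and Suen, 2006.) If $\mathbb E e^{wZ_j}\to\mathbb Ee^{wZ}<\infty$ for all $w>0$, then $Z_j\to Z$ in law.

5. (Pestana and Velosa, 2004, Theorem 4.2 and Corollary 4.2.2.) Let $|\gamma|<1$. A nondegenerate counting variable with p.g.f. $\mathcal G$, $\mathcal G(0)>0$, belongs to $\mathcal C_\gamma$ iff $1-\mathcal G(\gamma s)/\mathcal G(s)\succeq0$. Moreover $\mathcal C_\gamma\subset\mathcal C_1$.

**Lemma 2.1.** *Let $\varphi:[0,\infty)\to\mathbb C$ satisfy $|\varphi|\le1$ and $\varphi(t)=1-t+o(t)$ as $t\to0$. Suppose that $\varphi(\mu t)=\mathcal G(\varphi(t))$ for a p.g.f. $\mathcal G$ with mean $\mu>1$. Then $\varphi$ is the Laplace transform of a random variable $W\ge0$ with mean one.*

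**Proof:** The $j$-th iterate $\mathcal G^{\circ j}$ has Lipschitz constant $\mu^j$ on the closed unit disc. Hence

$$\big|\varphi(t)-\mathcal G^{\circ j}(e^{-t/\mu^j})\big|\le\mu^j\big|\varphi(t/\mu^j)-e^{-t/\mu^j}\big|\to0,$$

and the continuity theorem applies. □

If $\varphi$ is real, the functional equation already forces $\mathcal G$ to have mean $\mu$.

By the lemma, an 𝒩-Gaussian variable with variance 2 has characteristic function $\varphi(t^2)$, with $\varphi$ a Laplace transform. The limit $\varphi(\infty)<1$ is a fixed point of the p.g.f. of each $N_\mu$, so it is zero. Therefore

$$S=\big\{\mu\ge1:\ \mathcal G_\mu(s):=\varphi(\mu\varphi^{-1}(s))\text{ is a p.g.f.}\big\}.\tag{2.1}$$

Conversely, $\varphi(t^2)$ is the characteristic function of a normal scale mixture with variance 2 whenever $\varphi$ is a Laplace transform with mean one. We may thus speak of the spectrum and index of $\varphi$.

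**Theorem 2.2.** *Every 𝒩-Gaussian law has an index $\beta\in[0,1]$ such that $\min N_\mu=\mu^\beta$ for all $\mu\in S$. A pair $(\beta,S)$ with $S\ne\{1\}$ is the index and spectrum of an 𝒩-Gaussian law iff one of the following holds:*

**(1)** *$\beta=0$ and $S$ is a closed multiplicative semigroup in $[1,\infty)$;*

**(2)** *$0<\beta<1$ and $S=\{n^{1/\beta}:n\in\Sigma\}$ for a multiplicative semigroup $\Sigma\subseteq\mathbb N$;*

**(3)** *$\beta=1$ and $S=\mathbb N$, in which case the law is normal.*

**Proof:** Necessity is essentially known; see Bunge (1996) and Sarantsev (2026, Lemma 3.2). The index is the Böttcher constant of branching theory.

We have $\mathcal G_\mu\circ\mathcal G_{\mu'}=\mathcal G_{\mu\mu'}$. Variables with bounded means are tight, so $S$ is closed. Let $\mu\in S$, $\mu>1$, $\ell=\min N_\mu$ and $\psi=-\log\varphi$. From $cs^\ell\le\mathcal G_\mu(s)\le s^\ell$ we get

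$$\ell\psi(t)\le\psi(\mu t)\le\ell\psi(t)+C .$$

By iteration, $\log\psi(t)/\log t\to\log\ell/\log\mu$ as $t\to\infty$. This limit $\beta$ does not depend on $\mu$, and $\ell\le\mu$ gives $\beta\le1$. If $\beta=1$, then $N_\mu$ is degenerate and $\varphi(t)=e^{-t}$.

Sufficiency in cases (2) and (1) is the content of Theorems 4.2 and 5.2. □

## 3. EXTENSIONS OF THE CLASSICAL SUMMATION SCHEME

Fix $d>1$, and put $\beta=1/d$ and $\varepsilon=d-1$. We look for changes of variable that take all the maps $z\mapsto z^n$ into p.g.f.'s.

Call $(\lambda_k)_{k\ge1}$ *admissible* if $\lambda_k\ge0$, $\lambda_1>0$ and $\lambda_k=\varepsilon+O(k^{-1/3})$. For such a sequence let

$$D(z)=\exp\Big(-\sum_{k\ge1}\frac{\lambda_kz^k}{k}\Big),\qquad g(z)=\kappa\int_0^zD(x)\,dx,$$

with $\kappa$ chosen so that $g(1)=1$. We have $D(z)=(1-z)^\varepsilon e^{R(z)}$, where $R(z)=\sum(\varepsilon-\lambda_k)z^k/k$ is continuous on the closed unit disc. Hence

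$$1-g(z)=A(1-z)^d(1+o(1))\quad(z\to1,\ |z|\le1),\qquad A=\kappa e^{R(1)}/d.\tag{3.1}$$

Let $B$ be the inverse of $g$ on $[0,1]$, and define

$$P_n(s)=g(B(s)^n),\qquad\varphi(t)=g\big(e^{-(t/A)^\beta}\big),$$

$$a_m(k)=\frac mk[s^m]B^k=[s^{m-1}]B^{k-1}B',\qquad E_m(n)=\sum_{k\ge1}\lambda_k\big(a_m(k)-n\,a_m(nk)\big).$$

Note that $a_m(k)=0$ for $k>m$.

**Lemma 3.1.** *For an admissible sequence, $B$ is a p.g.f. If $E_m(n)\ge0$ for all $m$, then $P_n$ is a p.g.f. If $P_n$ is a p.g.f. for some $n\ge2$, then $\varphi$ is a Laplace transform with mean one, index $\beta$ and spectrum $\{n^d:P_n\text{ is a p.g.f.}\}$.*

**Proof:** The equation

$$B'=\kappa^{-1}\exp\Big(\sum_k\lambda_kB^k/k\Big),\qquad B(0)=0,\tag{3.2}$$

shows by induction that $B\succeq0$. By fact 2, $B$ is a p.g.f. Next,

$$P_n'=nB^{n-1}\frac{D(B^n)}{D(B)}=nB^{n-1}e^{H},\qquad H(s)=\sum_{m\ge1}E_m(n)\frac{s^m}m,\tag{3.3}$$

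which proves the second claim. Finally, $\varphi(n^dt)=P_n(\varphi(t))$, $1-\varphi(t)\sim t$ by (3.1), and $P_n$ vanishes to order exactly $n$ at zero. The last claim follows from Lemma 2.1 and the necessity part of Theorem 2.2. □

Writing $j'=\lceil j/n\rceil$, we can regroup $E_m(n)$ as

$$E_m(n)=\sum_{j\ge1}(\lambda_j-\lambda_{j'})\,a_m(j)+\sum_{j\ge1}\lambda_{j'}\big(a_m(j)-a_m(nj')\big).\tag{3.4}$$

**Theorem 3.2.** *If an admissible sequence is nondecreasing and $\lambda_1\ge1$, then $a_m(k)$ is nonincreasing in $k$, and $E_m(n)\ge0$ for all $m,n$.*

**Proof:** By (3.2),

$$\sum_m\big(a_m(k)-a_m(k+1)\big)s^{m-1}=B^{k-1}(1-B)B'=\frac{B^{k-1}}\kappa\exp\Big(\sum_j(\lambda_j-1)\frac{B^j}j\Big)\succeq0 .$$

So every term in (3.4) is nonnegative. □

For $\lambda_k\equiv d-1$, $B$ is the Sibuya p.g.f. $1-(1-s)^{1/d}$, and we obtain:

**Corollary 3.2.1.** For every real $d\ge2$, the functions

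$$P_n(s)=1-\Big[1-\big(1-(1-s)^{1/d}\big)^n\Big]^d,\qquad n\in\mathbb N,$$

are commuting p.g.f.'s with means $n^d$. Their 𝒩-Gaussian characteristic function is $1-(1-e^{-|t|^{2/d}})^d$. For $d=2$ the corresponding density is

$$\frac{6}{\pi(1+x^2)(4+x^2)} .$$

When $d<2$ the hypotheses of Theorem 3.2 cannot hold. Instead we let $\lambda_k$ rise slowly to its limit. Put

$$\Lambda(x)=x/2\quad(0\le x\le1),\qquad\Lambda(x)=1-\tfrac12x^{-1/2}\quad(x\ge1).$$

The function $\Lambda$ is strictly increasing, and $\Lambda(x)/x$ is nonincreasing.

**Theorem 3.3.** *Let $1<d\le2$ and $\lambda_k=\varepsilon\Lambda(k/L)$, where $L$ is a sufficiently large integer. Then $E_m(n)\ge0$ for all $m,n$. Moreover, for some $c_L>0$,*

$$E_m(n)\ge c_L\min(1,nm^{-\beta})\qquad\text{for all large }m\text{ and all }n\ge2.\tag{3.5}$$

**Proof:** In this proof, constants depend only on $d$. Let $n\ge2$. If $m\le L$, then $n\lambda_k=\lambda_{nk}$ whenever $nk\le m$, so $E_m(n)\ge0$. From now on let

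$$M=m/L\ge1,\qquad\tau=LM^\beta .$$

**(a)** *A random walk.* Write $D=1-\sum_{j\ge1}h_jz^j$ and $D/(1-z)=\sum_{j\ge0}t_jz^j$. As $\lambda_k\le1$, we have $t_j\ge0$. Differentiating $D$ gives, with $\lambda_0=0$,

$$jh_j=\sum_{k=1}^j(\lambda_k-\lambda_{k-1})\,t_{j-k}\ge0 .$$

Thus $t_j=1-h_1-\dots-h_j$ is nonincreasing, and $\lambda_jt_{j-1}\le jh_j\le\lambda_j$. In particular $t_j\ge1/2$ for $j\le L$.

Since $\sum h_j=1$ and $g(z)=\kappa z\big(1-\sum h_jz^j/(j+1)\big)$, the function $f(z)=z/g(z)=\sum f_jz^j$ is a p.g.f., with

$$f_0\ge\tfrac12,\qquad f_j\ge\frac{\lambda_jt_{j-1}}{4j^2}\quad(j\ge1).\tag{3.6}$$

Let $Z$ be $m$ minus the sum of $m$ independent variables with p.g.f. $f$. We have $B=sf(B)$, so Lagrange inversion gives

$$a_m(k)=\mathbb P(Z=k)\quad(k\ge1),\qquad\mathbb E(z^{-Z})=g(z)^{-m}\quad(0<|z|\le1).$$

**(b)** *Two estimates.* Let

$$\Delta(w)=\exp\Big(-\varepsilon\int_0^\infty\Lambda(x)e^{-wx}\frac{dx}x\Big).$$

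Then $\Delta(w)\sim A_0w^\varepsilon$ as $w\to0$, for some $A_0>0$. Comparing a monotone sum with its integral gives $D(e^{-y})=\Delta(Ly)\,e^{O(1/L)}$, uniformly in $y>0$. Also $\kappa\to1$ as $L\to\infty$. Hence, as $L\to\infty$,

$$\log\mathbb E\,e^{wZ/L}=(1+o(1))\,M\int_0^w\Delta(v)\,dv,\tag{3.7}$$

uniformly for $M\ge1$ and bounded $w>0$.

For an integer $J\ge L$, (3.6) and the properties of $t_j$ give

$$\sum_{j\le J}j^2f_j\ge c\sum_{j<J}t_j\ge c\sum_{j\ge0}t_je^{-j/J}\ge cJD(e^{-1/J})\ge cJ(L/J)^\varepsilon .$$

We claim that

$$\sum_{1\le j\le\tau}f_j(1-\cos j\theta)\ge\frac cL\log\big(1+|L\theta|^d\big),\qquad1/\tau\le|\theta|\le\pi .$$

For $|\theta|\le1/L$, use the preceding bound with $J=\lfloor1/|\theta|\rfloor$. For $|\theta|\ge1/L$, use $f_j\ge c/(Lj)$ for $j\le L$. In the sum $\sum_{j\le L}(1-\cos j\theta)/j$, the terms with $j\le\max(1,1/|\theta|)$ contribute at least $c$. The others are nonnegative and, by Abel summation, contribute at least $\log|L\theta|-C$. This proves the claim.

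Now $|f(re^{i\theta})|^2\le f(r)^2-2f_0\sum_jf_jr^j(1-\cos j\theta)$. Therefore

$$\left|\frac{g(r)}{g(re^{i\theta})}\right|^m\le\big(1+|L\theta|^d\big)^{-cM},\qquad e^{-1/\tau}\le r\le1,\quad1/\tau\le|\theta|\le\pi.\tag{3.8}$$

**(c)** *Large $M$.* For large $M$, Bernoulli's inequality bounds the right side of (3.8) by $(1+c|\tau\theta|^d)^{-3}$. By (3.7), $g(e^{-1/\tau})^{-m}\le C$. Cauchy's formula

$$a_m(k)=\frac1{2\pi i}\oint_{|z|=e^{-1/\tau}}z^{k-1}g(z)^{-m}\,dz$$

then yields

$$a_m(k)\le C\tau^{-1}e^{-k/\tau},\qquad|a_m(k+1)-a_m(k)|\le C\tau^{-2}e^{-k/\tau}.\tag{3.9}$$

When $L,M\to\infty$, (3.7) gives $\mathbb Ee^{wZ/\tau}\to\exp(A_0w^d/d)$. By fact 4, $Z/\tau$ converges to a stable law of exponent $d$, whose density is continuous and positive on $\mathbb R$. Together with the Lipschitz bound in (3.9), this gives $M_0\ge4$ such that, for $M\ge M_0$ and all large $L$,

$$a_m(k)\ge c/\tau,\qquad1\le k\le\tau.\tag{3.10}$$

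Put $x=n/\tau$, and note that $\tau\ge2L$. The first sum in (3.4) has nonnegative terms. If $L\ge8$, then $\lambda_j-\lambda_{j'}\ge\varepsilon/16$ for $L\le j\le3nL/4$. Applying (3.10) to the first sum and (3.9) to the second, we get

$$E_m(n)\ge c_1\min(1,Lx)-C_1x .$$

Let $\eta=\min(1,c_1/(2C_1))$. If $x\le\eta$ and $L\ge1/\eta$, the right side is at least $\frac12c_1\min(1,Lx)$. If $x>\eta$, then

$$\sum_k\lambda_ka_m(k)\ge c,\qquad n\sum_k\lambda_ka_m(nk)\le\frac CL\sum_kkxe^{-kx}\le\frac CL .$$

Thus $E_m(n)\ge c\min(1,n/\tau)$ for $M\ge M_0$ and large $L$. This proves (3.5).

**(d)** *The range $1\le M\le M_0$.* Suppose that $E_m(n)<0$ along a sequence with $L\to\infty$. Then $n\le m$. Passing to a subsequence, we may assume that $M$ converges, and that $n$ is constant or tends to infinity.

By (3.7) and the continuity theorem, applied to $M-Z/L\ge0$, the variable $Z/L$ converges in law to some $Y$ with $\mathbb Ee^Y>1$. Hence

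$$\sum_k\lambda_ka_m(k)\to\varepsilon\,\mathbb E\Lambda(Y^+)>0 .$$

If $n\to\infty$, then (3.8) and $n\le M_0L$ give

$$n\sum_k\lambda_ka_m(nk)\le M_0\,\mathbb P(n\text{ divides }Z)\le\frac{M_0}n\sum_{|j|\le n/2}\big|\mathbb Ee^{2\pi ijZ/n}\big|\le\frac Cn\sum_{|j|\le n/2}(1+|j|)^{-c}\to0 .$$

If $n$ is constant, (3.8) gives $\mathbb E(\omega^Ze^{iyZ/L})\to0$ for every real $y$ and every $n$-th root of unity $\omega\ne1$. So $Z\bmod n$ is asymptotically uniform and independent of $Z/L$, and

$$n\sum_k\lambda_ka_m(nk)\to\varepsilon\,\mathbb E\Lambda(Y^+/n)<\varepsilon\,\mathbb E\Lambda(Y^+).$$

In both cases $E_m(n)$ has a positive limit, a contradiction. □

**Corollary 3.3.1.** For every $d>1$ there is an 𝒩-Gaussian law with index $1/d$ and spectrum $\{n^d:n\in\mathbb N\}$.

## 4. SPECTRA OF POSITIVE INDEX

We keep the notation of section 3 and fix a base sequence $\lambda^0$:

- for $d>2$, take $\lambda_k^0=\varepsilon-(d-2)k^{-1/2}$, to which Theorem 3.2 applies;
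- for $1<d\le2$, take the sequence of Theorem 3.3.

In both cases all $E_m(n)$ are nonnegative, $\lambda^0$ is increasing, and $\varepsilon-\lambda_k^0=\delta k^{-1/2}$ for large $k$, with $\delta>0$.

Let $\mathcal L$ be the set of nonnegative sequences with $\lambda_1=\lambda_1^0$ and $|\lambda_k-\lambda_k^0|\le k^{-1/3}$. On $\mathcal L$ the functions $R$ are uniformly bounded and equicontinuous. So $\kappa$ and $A$ are bounded above and away from zero, and (3.1) holds uniformly. Put

$$\sigma=\sigma_m=(Am)^\beta .$$

Let $M_\beta$ be the density of $U^{-\beta}$, where $\mathbb Ee^{-wU}=e^{-w^\beta}$. It is continuous and positive on $[0,\infty)$, and

$$\int_0^\infty e^{-wt}t^{-\beta}M_\beta(xt^{-\beta})\,dt=w^{\beta-1}e^{-xw^\beta},\qquad\int_0^\infty x^zM_\beta(x)\,dx=\frac{\Gamma(1+z)}{\Gamma(1+\beta z)}\tag{4.1}$$

for $\operatorname{Re}w>0$ and $\operatorname{Re}z>-1$ (see Mainardi, Mura and Pagnini, 2010). Write $p=\beta M_\beta$.

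**Lemma 4.1.** *Uniformly on $\mathcal L$,*

$$a_m(k)\le C\sigma^{-1}e^{-ck/\sigma},\qquad|a_m(k+1)-a_m(k)|\le C\sigma^{-2}e^{-ck/\sigma},$$

*and $\sup_k|\sigma a_m(k)-p(k/\sigma)|\to0$ as $m\to\infty$.*

**Proof:** All estimates below are uniform on $\mathcal L$. The identity $g(B(s))=s$ holds for $|s|<1$. Since $B$ is a p.g.f., $|1-B(s)|\le C\big(1-B(e^{-|1-s|})\big)$, which tends to zero as $s\to1$. Taking continuous logarithms in (3.1), we obtain

$$1-B(s)\sim\Big(\frac{1-s}A\Big)^\beta,\qquad B'(s)=\frac1{\kappa D(B(s))}\sim\beta\,\frac{1-B(s)}{1-s}.\tag{4.2}$$

It follows that $1-|B(s)|\ge c|1-s|^\beta$ near $s=1$. The same bound holds in the rest of the disc, because $[s]B$ and $[s^2]B$ are bounded away from zero. Differentiating (3.2) twice now gives $|B^{(j)}(s)|\le C|1-s|^{\beta-j}$ for $j=1,2,3$.

For $l=0,1$ let $F_l=B^{k-1}(1-B)^lB'$. Then

$$|F_l''(s)|\le C|1-s|^{(l+1)\beta-3}\exp(-ck|1-s|^\beta).$$

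Apply Cauchy's formula to $F_l''$ on the circle $s=e^{-1/m+i\theta}$, where $|1-s|\ge c(1/m+|\theta|)$. For $m\ge3$ this gives

$$|[s^{m-1}]F_l|\le Cm^{-(l+1)\beta}\exp(-ckm^{-\beta}).$$

These are the two bounds, the cases $m\le2$ being trivial.

Now let $m\to\infty$ and $k/\sigma\to x\in[0,\infty)$. By (4.2),

$$\frac\sigma mF_0(e^{-w/m})\to\beta w^{\beta-1}e^{-xw^\beta}$$

locally uniformly in $\operatorname{Re}w>0$, and so the derivatives converge too. Dominated convergence in the same Cauchy integral gives

$$\sigma a_m(k)\to\frac1{2\pi i}\int_{\operatorname{Re}w=1}e^w\frac{d^2}{dw^2}\big(\beta w^{\beta-1}e^{-xw^\beta}\big)\,dw=p(x),$$

by Laplace inversion in (4.1). Large values of $k/\sigma$ are covered by the exponential bound. □

**Theorem 4.2.** *Let $0<\beta<1$, and let $\Sigma\ne\{1\}$ be a multiplicative semigroup in $\mathbb N$. There is an 𝒩-Gaussian law with index $\beta$ and spectrum $\{n^{1/\beta}:n\in\Sigma\}$.*

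**Proof:** We may assume $\Sigma\ne\mathbb N$. By Lemma 3.1, it suffices to find $\lambda\in\mathcal L$ for which $P_n$ is a p.g.f. exactly when $n\in\Sigma$.

**(a)** *A margin of positivity.* For $\lambda\in\mathcal L$, with $a_m$ computed from $\lambda$, put

$$E_m^0(n)=\sum_k\lambda_k^0\big(a_m(k)-na_m(nk)\big).$$

We claim that there are $c_0>0$ and $m_0$, independent of $\lambda$, such that

$$E_m^0(n)\ge c_0\min(1,n/\sigma)^{1/2},\qquad m\ge m_0,\ n\ge2.\tag{4.3}$$

It is enough to consider sequences of triples $(\lambda,m,n)$ with $m\to\infty$ and $n/\sigma\to x\in[0,\infty]$.

Suppose $x=0$. Lemma 4.1 gives

$$\sum_k\big(a_m(k)-na_m(nk)\big)=O(n/\sigma),\tag{4.4}$$

$$n\sum_k(\varepsilon-\lambda_k^0)\,a_m(nk)\sim\delta'(n/\sigma)^{1/2},\qquad\delta'=\delta\int_0^\infty t^{-1/2}p(t)\,dt .$$

The second relation also holds with $n$ replaced by 1. Hence

$$E_m^0(n)=(n/\sigma)^{1/2}\big(\delta'(1-n^{-1/2})+o(1)\big).\tag{4.5}$$

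If $x=\infty$, then $E_m^0(n)\to\varepsilon\beta>0$. If $0<x<\infty$, then

$$E_m^0(n)\to\varepsilon\beta-x\sum_k\lambda_k^0\,p(kx),$$

and this limit does not depend on $\lambda$. For $d\le2$ it is positive by (3.5), on taking $\lambda=\lambda^0$. For $d>2$ it is positive because $\lambda_k^0<\varepsilon$, $\int p=\beta$, and $p$ is positive and, by Theorem 3.2, nonincreasing. This proves (4.3).

**(b)** *Functions that detect $\Sigma$.* Let $n_1,n_2,\dots$ list the elements of $\mathbb N\setminus\Sigma$, each infinitely often. For each $n\notin\Sigma$ fix a continuous $\chi_n:(0,\infty)\to[0,1]$ that equals 1 near 1 and vanishes for $|y-1|\ge1/(4n)$. Put

$$u_i(y)=i\,\sup_{q\in\Sigma}\chi_{n_i}(qy).$$

The function $u_i$ is continuous, takes values in $[0,i]$, and vanishes for $y\ge2$. Since $\Sigma$ is a semigroup,

$$u_i(y/n)\ge u_i(y),\qquad n\in\Sigma,\ y>0.\tag{4.6}$$

On the other hand, for $y$ in a neighbourhood of 1 that depends only on $n_i$,

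$$u_i(y)=i,\qquad u_i(y/n_i)=0.\tag{4.7}$$

For continuous $b$ with compact support in $(0,\infty)$, define

$$\mathcal Tb(y)=\int_0^\infty x^{-1/2}b(xy)\,p(x)\,dx .$$

This is a convolution on the multiplicative group $(0,\infty)$ with an integrable kernel. By (4.1), the Fourier transform of the kernel has no zeros. So a finite signed measure that annihilates every $\mathcal Tb$ is zero, and the range of $\mathcal T$ is dense in $C_0(0,\infty)$, as in Wiener's Tauberian theorem. With $\eta_i=2^{-i-1}c_0$, choose real $b_i$ such that

$$\sup_{y>0}\big|\mathcal Tb_i(y)-y^{1/2}u_i(y)\big|\le\eta_i/2 .$$

**(c)** *The perturbation.* For scales $L_i$ still to be chosen, put

$$\nu_i(k)=k^{-1/2}b_i(k/L_i),\qquad Q_i(n)=n\sum_k\nu_i(k)\,a_m(nk),\qquad y=\sigma/n .$$

We claim that, when $L_i$ is large enough,

$$\big|Q_i(n)-L_i^{-1/2}u_i(y/L_i)\big|\le\eta_i\min(1,y^{-1/2})\tag{4.8}$$

for all $m,n\ge1$ and all $\lambda\in\mathcal L$.

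For fixed $i$, both terms on the left are $O(L_i^{-1/2})$ by Lemma 4.1. This settles the case $y\le1$. For $y\ge1$ it suffices to show that

$$y^{1/2}Q_i(n)-\mathcal Tb_i(y/L_i)\to0$$

uniformly as $L_i\to\infty$. Each of these two terms is at most $C(L_i/y)^{1/2}e^{-cL_i/y}$ in modulus, with constants depending on $b_i$. We may therefore restrict $y/L_i$ to a compact subset of $(0,\infty)$. Then $\sigma\ge y\to\infty$, and

$$y^{1/2}Q_i(n)=\frac1y\sum_k(k/y)^{-1/2}b_i(k/L_i)\big(p(k/y)+o(1)\big).$$

This is a Riemann sum for $\mathcal Tb_i(y/L_i)$, and (4.8) follows.

Choose the $L_i$ successively, so large that

- (4.8) holds, and $L_i\ge4^iL_{i-1}$;
- the supports of the $\nu_i$ are disjoint and lie in $(m_0,\infty)$;
- $|\nu_i(k)|\le\min(1,\lambda_1^0)\,k^{-1/3}$.

Then $\lambda=\lambda^0-\sum_i\nu_i$ belongs to $\mathcal L$, and for this sequence

$$E_m(n)=E_m^0(n)+\sum_i\big(Q_i(n)-Q_i(1)\big).\tag{4.9}$$

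**(d)** *The case $n\in\Sigma$, $n\ge2$.* By (4.6) and (4.8), the sum in (4.9) is at least $-c_0\min(1,n/\sigma)^{1/2}$. So (4.3) gives $E_m(n)\ge0$ for $m\ge m_0$.

For $m\le m_0$, the perturbation affects $E_m(n)$ only through $\kappa$. Since $B(s)$ is the inverse of $\int_0^zD$ evaluated at $s/\kappa$, changing $\kappa$ multiplies $E_m(n)$ by a positive factor. Thus $E_m(n)\ge0$ for all $m$, and $P_n$ is a p.g.f.

**(e)** *The case $n\notin\Sigma$.* Constants may now depend on $n$. Let $i\to\infty$ through the indices with $n_i=n$, and choose $m=m(i)$ with $\sigma_m/L_i\to1$. Fix $\eta\in(0,1)$ so small that, for large $i$, (4.7) applies to $y=\sigma_l/L_i$ whenever $(1-\eta)m\le l\le m+1$.

For such $l$ and large $i$, we have $u_j(\sigma_l/(nL_j))=0$ for all $j<i$. By (4.5) and (4.7)–(4.9),

$$E_l(n)\le CL_i^{-1/2}-iL_i^{-1/2}+\sum_{j>i}jL_j^{-1/2}\le-L_i^{-1/2}.\tag{4.10}$$

For all $l$, Lemma 4.1, (4.4) and $\lambda_k-\varepsilon=O(k^{-1/3})$ give $E_l(n)=O(l^{-\beta/3})$. Also $[s^l]B'=O(l^{-\beta})$. Power series with coefficients $O(l^{-1-\beta/3})$ form a Banach algebra. It contains $B$ and the series $H$ of (3.3), and hence also $P_n'$ and $B^{n-2}e^H$.

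Differentiating (3.3), we get

$$P_n''=P_n'H'+n(n-1)B^{n-2}e^HB' .$$

The $m$-th coefficient of the last term is $O(m^{-\beta})$.

Suppose that $P_n$ is a p.g.f. Then the numbers $q_j=[s^j]P_n'$ are nonnegative, with sum $n^d>1$. Split

$$[s^m]P_n'H'=\sum_{j\le m}q_jE_{m+1-j}(n)$$

at $j=\eta m$. By (4.10), the first part is at most $-L_i^{-1/2}$ for large $i$. The second part is $O(m^{-2\beta/3})$. Since $m^\beta\asymp L_i$,

$$[s^m]P_n''\le-L_i^{-1/2}+O(L_i^{-2/3})<0$$

for large $i$, a contradiction. □

## 5. SPECTRA OF INDEX ZERO AND $\mathcal C_\gamma$ CLASSES

The notation of this section is independent of that of sections 3 and 4.

Given $\mu_0>1$, fix $\alpha$ with $\mu_0(1-e^{-\alpha/\mu_0})>1$. For $\mu\ge\mu_0$ put $\rho=e^{-\alpha/\mu}$. The quantity $\mu(1-\rho)$ increases with $\mu$, so $\mu(1-\rho)-1$ is positive and bounded away from zero.

Let $\mathcal K_\mu$ be the set of p.g.f.'s of variables $N\ge1$ such that

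$$\mathbb E(N)=\mu,\qquad\mathbb E(N^2)\le4\mu^2,\qquad\mathbb P(N=n)\ge\rho^{n-1}/\mu\quad(n\ge1).$$

This set is convex, and compact for coefficientwise convergence. It contains the geometric p.g.f. with mean $\mu$.

**Lemma 5.1.** *Let $\eta=e^{-16\alpha}/2$. There is an absolute constant $M_1$ such that, if $P\in\mathcal K_\mu$ and $y=n/\mu\ge M_1$, then*

$$\sum_{|j-y|\le y^{2/3}}[s^n]P(s)^j\ge\eta/\mu .$$

**Proof:** Let $\nu$ be the first time at which the random walk with step p.g.f. $P$ exceeds $n-1-16\mu$. By fact 3 and Markov's inequality, its position at time $\nu$ is at most $n-1$ with probability at least $3/4$. By Chebyshev's inequality, $|\nu+1-y|\le y^{2/3}$ with probability $1-O(y^{-1/3})\ge3/4$. When both events occur, the next step lands on $n$ with conditional probability at least $\rho^{16\mu}/\mu$. □

**Theorem 5.2.** *Let $S\ne\{1\}$ be a closed multiplicative semigroup in $[1,\infty)$. There is an 𝒩-Gaussian law with index zero and spectrum $S$ such that*

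$$N_\mu-1\in\bigcap_{-1<\gamma\le1}\mathcal C_\gamma\qquad\text{for every }\mu\in S\setminus\{1\}.$$

**Proof:** Let $F=\sum_{n\ge1}f_ns^n$ be a p.g.f. with finite mean, and let $\delta\ge0$ satisfy $\delta F'(1)<1$. Then

$$K(s)=\frac1s-1-\delta\big(1-F(s)\big)$$

is a decreasing bijection of $(0,1]$ onto $[0,\infty)$. Put

$$P_\mu=K^{-1}(\mu K),\qquad\varphi(t)=\big(K^{-1}(2|K'(1)|t)\big)^{1/2}.$$

Then $1-\varphi(t)\sim t$, and the function in (2.1) is $\mathcal G_\mu(s)=P_\mu(s^2)^{1/2}$. Moreover $P_\mu$ is analytic at zero, with $P_\mu(0)=0$ and $P_\mu'(0)=1/\mu$. We shall choose $F$ and $\delta$ so that

- **(i)** if $\mu\in S\setminus\{1\}$, then $(s/P_\mu)^{1/2}=\sqrt\mu\,(1-V)$ with $V\succeq0$ and $V(0)=0$;
- **(ii)** if $\mu>1$ and $\mu\notin S$, then $P_\mu$ is not a p.g.f.

This suffices. In case (i), $\mathcal G(s)=\mathcal G_\mu(s)/s=\mu^{-1/2}/(1-V(s^2))$ is a p.g.f., and

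$$1-\frac{\mathcal G(\gamma s)}{\mathcal G(s)}=\frac{V(s^2)-V(\gamma^2s^2)}{1-V(\gamma^2s^2)}\succeq0,\qquad|\gamma|<1 .$$

In case (ii), $\mathcal G_\mu$ is not a p.g.f., because its square is $P_\mu(s^2)$. Lemma 2.1 and fact 5 then give the theorem. The passage from $P(s)$ to $P(s^2)^{1/2}$ is the device behind the examples of Melamed (1989) and of Klebanov *et al.* (2012). Pestana and Velosa observed that doubling a variable of $\mathcal C_0$ places it in every $\mathcal C_\gamma$.

If 1 is a limit point of $S$, then $S=[1,\infty)$, and we take $\delta=0$. Otherwise let $\mu_0=\min(S\setminus\{1\})$, $\tau=\log\mu_0$ and $T=\log S$.

**(a)** *The choice of $F$.* Take an integer $r\ge3$ such that $a=r+\frac12$ satisfies $\eta\mu_0^{a-2}\ge2$. Then take $M\ge\max(M_1,8)$ with

$$(1+M^{-1/3})^a\le2,\qquad4M^{-1/3}\le\tau .$$

For $0<\zeta\le1$ let

$$G_\zeta=\{v\ge0:\ \operatorname{dist}(v,T)\le\zeta(v+1)\}.$$

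Since $T$ contains all nonnegative multiples of $\tau$, the set $G_\zeta$ contains $[\tau/\zeta,\infty)$. It is a union of intervals of length at least $\zeta$, so it has finitely many components.

Let $(\zeta_i)$ list the numbers $1,\frac12,\frac13,\dots$, each infinitely often. Choose $L_i\ge((i+1)!)^2L_{i-1}$ so large that

$$L_i\ge e^{\tau/\zeta_i},\qquad4\big(L_ie^{-\tau/\zeta_i}/2\big)^{-1/3}\le\zeta_i\tau .$$

With a normalizing constant $C_F$, define

$$f_n=C_F\,n^{-a}\sum_{i\ge1}\frac1{i!}\,\mathbf 1\{\log(L_i/n)\in G_{\zeta_i}\}.$$

This distribution has $r-1\ge2$ finite moments.

Let $\mu\in S\setminus\{1\}$, $y=n/\mu\ge M$ and $|j-y|\le y^{2/3}$. We claim that if $v=\log(L_i/n)$ lies in $G_{\zeta_i}$, then so does $v'=\log(L_i/j)$.

Indeed, $v'=v+\log\mu+\xi$ with $|\xi|\le2y^{-1/3}\le\tau/2$, so $v'\ge v+\tau/2$. The claim is clear if $v'\ge\tau/\zeta_i$. Otherwise $y\ge j/2\ge L_ie^{-\tau/\zeta_i}/2$, so $|\xi|\le\zeta_i\tau/2$. As $T+\log\mu\subseteq T$,

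$$\operatorname{dist}(v',T)\le\operatorname{dist}(v,T)+|\xi|\le\zeta_i(v+1+\tau/2)\le\zeta_i(v'+1).$$

The claim gives $f_j\ge(n/j)^af_n\ge\mu^af_n/2$. By Lemma 5.1,

$$[s^n]F(P(s))\ge\mu f_n\qquad(\mu\in S\setminus\{1\},\ P\in\mathcal K_\mu,\ n\ge M\mu).\tag{5.1}$$

**(b)** *A fixed point.* Let $\mu\in S\setminus\{1\}$. For $P\in\mathcal K_\mu$ put

$$e_n=[s^n]\big(F(P)-\mu F\big),\qquad Y(s)=\mu-s\Big[(\mu-1)(1+\delta)+\delta\sum_{n\ge1}e_ns^n\Big],$$

and $\Phi(P)=s/Y$. The equation $K(P)=\mu K$ is equivalent to $\Phi(P)=P$. We show that $\Phi$ maps $\mathcal K_\mu$ into itself when $\delta>0$ is small enough, independently of $\mu$.

We have $e_n\ge-\mu f_n$ for all $n$, and $e_n\ge0$ for $n\ge M\mu$ by (5.1). Write $Y=\mu(1-\rho s)(1-R)$. Then $R(0)=0$, and

$$\mu\rho^{-n}[s^{n+1}]R=\mu(1-\rho)-1+\delta(\mu-1)+\delta\sum_{j\le n}\rho^{-j}e_j .$$

For $j\le M\mu$ we have $\rho^{-j}\le1+\alpha e^{\alpha M}j/\mu$. So the right side is at least

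$$\mu(1-\rho)-1-\delta-\delta\alpha e^{\alpha M}F'(1),$$

which is positive for small $\delta$. Thus $R\succeq0$. Since $Y(1)=1$, we have $R(1)<1$. Therefore

$$\Phi(P)=\frac{s}{\mu(1-\rho s)(1-R)}$$

is a p.g.f. whose $n$-th coefficient is at least $\rho^{n-1}/\mu$.

Differentiating $1/\Phi(P)=Y/s$ twice at $s=1$ gives $\Phi(P)'(1)=\mu$ and

$$\Phi(P)''(1)=\big(2+\delta F''(1)\big)(\mu^2-\mu)+\delta F'(1)P''(1).$$

So the second moment of $\Phi(P)$ is at most $4\mu^2$ for small $\delta$, and $\Phi(P)\in\mathcal K_\mu$.

Each coefficient of $\Phi(P)$ is a polynomial in finitely many coefficients of $P$. By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point. As $K$ is injective, this fixed point is $P_\mu$.

**(c)** *Proof of (i).* Take $P=P_\mu$, so that $Y=s/P_\mu$. We must show that $-Y'Y^{-1/2}\succeq0$. Since $R\succeq0$, it suffices to show that $-Y'(1-\rho s)^{-1/2}\succeq0$.

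Let $\omega_n=[s^n](1-s)^{-1/2}$. From $\omega_n/\omega_{n-1}\ge n/(n+1)$ we get $\omega_{n-j}\le(j+1)\omega_n$. Also

$$-Y'=(\mu-1)(1+\delta)+\delta\sum_j(j+1)e_js^j .$$

Hence

$$[s^n]\frac{-Y'}{(1-\rho s)^{1/2}}\ge\omega_n\rho^n\Big(\mu-1-\delta\mu e^{\alpha M}\sum_j(j+1)^2f_j\Big).$$

For small $\delta$ this is nonnegative for every $\mu\ge\mu_0$. Fix $\delta>0$ satisfying all the smallness conditions above.

**(d)** *Proof of (ii).* Let $\mu>1$, $\mu\notin S$. As $T$ is closed, there is $\zeta\in\{1,\frac12,\dots\}$ such that $[\log\mu,\log\mu+\zeta]$ does not meet $G_\zeta$. On the other hand $[0,\zeta]\subset G_\zeta$. Put

$$I=\{x>0:-\log x\in G_\zeta\},\qquad\Psi(\theta)=\int_Ix^{-1/2}e^{-\theta x}\,dx,\qquad w_i=L_i^{1/2}/i! .$$

Let $i\to\infty$ through the indices with $\zeta_i=\zeta$. Then $w_i\to\infty$, and

$$w_i^{-1}F^{(r)}(e^{-\theta/L_i})\to C_F\Psi(\theta)\tag{5.2}$$

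locally uniformly in $\theta>0$. To see this, note that the $i$-th term in the definition of $f_n$ gives a Riemann sum for the limit. The earlier terms contribute $O(L_{i-1}^{1/2})$ to $F^{(r)}$, and the later ones $O(L_i^{1/2}/(i+1)!)$. Both are $o(w_i)$.

The functions $K$ and $P_\mu$ have $r-1$ continuous derivatives up to $s=1$, and $P_\mu'(1)=\mu$. Differentiating $K(P_\mu)=\mu K$ $r$ times gives, as $s\uparrow1$,

$$-K'(P_\mu)\,P_\mu^{(r)}=\delta F^{(r)}(P_\mu)\,(P_\mu')^r-\delta\mu F^{(r)}+O(1).$$

By (5.2), $w_i^{-1}P_\mu^{(r)}(e^{-\theta/L_i})$ converges to a positive multiple of

$$\mu^r\Psi(\mu\theta)-\mu\Psi(\theta)=\int_0^\infty e^{-\theta x}x^{-1/2}\Big(\mu^{r-1/2}\mathbf 1_I(x/\mu)-\mu\mathbf 1_I(x)\Big)dx .$$

If $P_\mu$ were a p.g.f., this limit would be the Laplace transform of a nonnegative measure. But the integrand is negative for $e^{-\zeta}\le x\le1$. This contradicts the uniqueness theorem for Laplace transforms. □

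This completes the proof of Theorem 2.2.

## 6. FURTHER COMMENTS

1. We read the question of Pestana and Velosa (2004, section 5) as asking for 𝒩-Gaussian laws whose subordinators, shifted to start at zero, belong to $\mathcal C_\gamma$. Theorem 5.2 shows that this requirement puts no restriction on the spectrum, even when it is imposed for all positive and negative $\gamma$ at once. For instance, $S$ may be $\{2^j3^k:j,k\ge0\}$, or $\{1\}\cup[2,\infty)$, or an uncountable nowhere dense set.

2. Theorem 2.2 classifies indices and spectra. It does not parametrize the laws that have a given spectrum. An analogous realization theorem for the decomposability semigroups of laws on the line is due to Il'inskii (1978).

3. The variable $W$ of Lemma 2.1 is the martingale limit of a Galton–Watson process. When $0<\beta<1$, the asymptotics of $-\log\mathbb P(W\le x)$ as $x\to0$ involve, in general, a multiplicatively periodic factor (Biggins and Bingham, 1993). Hambly (1995) gave an example with $\beta=1/2$ in which this factor is constant. For the laws of section 3,

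$$-\log\varphi(t)=(t/A)^\beta-\log\kappa+o(1),\qquad t\to\infty .$$

De Bruijn's Tauberian theorem then gives $-\log\mathbb P(W\le x)\sim Cx^{-\beta/(1-\beta)}$. So examples without oscillation exist for every $\beta\in(0,1)$.

4. The constructions of sections 4 and 5 rely on polynomially decaying perturbations. They do not determine which spectra occur when the subordinators are required to have exponential moments.
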